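# Barrier Bregman methods on the self-dual embedding: a sharp recovery rate and the loss of maximal complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bregman primal–dual hybrid gradient (PDHG) and extragradient methods on the truncated self-dual embedding of a solvable conic linear program in standard form, as proposed by Jiang, Shao, and Vandenberghe. The kernel for the cone variables is a logarithmically homogeneous self-concordant barrier, and the PDHG stepsize increases are summable. The exact-penalty objective at the averaged iterates is $O((\log k)/k)$, but the original problem is solved only after division by the homogenizing variable $\tau$.

We prove that the residuals after this division are $O((\log k)^2/k)$, and that this order is sharp. It is attained by every feasibility problem without a strictly feasible point, over every proper cone, if the bound on the free dual variable is sufficiently loose. On these problems the averaged $\tau$ tends to zero.

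For linear programs and strictly complementary semidefinite programs, with the standard barrier and an objective that is not constant on the feasible set, the recovered points approach the optimal solutions of least weighted trace. Unless all optimal solutions have the same weighted trace, the distance to this set is at least of order $1/\log k$. Finally, an example shows that the recovered points can diverge if $\tau$ is given the entropy kernel.

## 1 Introduction

A self-dual embedding replaces a conic linear program (LP) by a problem with explicit bounds on its solutions. Jiang, Shao, and Vandenberghe [1] use these bounds to truncate the cone, and apply Bregman versions of PDHG and the extragradient method (EG) to an exact-penalty problem over the truncated cone. For barrier kernels they bound the exact-penalty objective by $O((\log k)/k)$. We determine what this procedure achieves for the original problem

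$$
\begin{array}{llll}
\text{minimize} & c^Tx & \qquad\text{maximize} & b^Tz\\
\text{subject to} & Ax=b,\ x\in K, & \qquad\text{subject to} & c-A^Tz\in K^*.
\end{array}\tag{1}
$$

**Recovery from the embedding.** A solution of the embedding gives a solution $(x/\tau,z/\tau)$ of (1) only if $\tau>0$. Even when (1) is solvable, the embedding can have other solutions with $\tau=0$. Path-following methods avoid them because the limit points of the central path are maximally complementary [2, 3]. One might expect a proximal method built on the same barrier to behave similarly.

We show that it does not. The embedding perturbs the dual constraint by a multiple of an artificial variable $\theta$, and a Bregman method accumulates these perturbations in the gradient of the barrier. In the cases studied below the accumulated perturbation grows like $\log k$. This is too slow to prevent optimality, but it can push the averaged iterates to the relative boundary of the optimal set.

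**Contributions.** The results concern the averaged iterates of both methods, under the assumptions in Section 2.3.

- The recovered points have residuals $O((\log k)^2/k)$. No strict feasibility is needed (Theorem 1).
- This is the exact order for every feasibility problem without a strictly feasible point, if the bound on $z$ is loose enough. On these problems $\tau$ is of order $1/\log k$, for all reference points and starting points (Theorem 2). The rate of [1] therefore does not carry over to (1).
- For linear programs and strictly complementary semidefinite programs (SDPs) with the standard barrier, we find the coefficient of $\log k$ in the exact-penalty objective. If some feasible point is not optimal, the recovered points approach the optimal solutions of least weighted trace. When these form a proper subset of the optimal set, the distance to them is at least of order $1/\log k$ (Theorem 3).
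- With the entropy kernel for $\tau$, there is an LP with five variables on which the exact-penalty objective is $O((\log k)/k)$ while the recovered points diverge (Theorem 4).

**Related work.** De Marchi, Malitsky, and Taylor [4] prove an $O((\log k)/k)$ rate for mirror descent and proximal mirror descent with barrier kernels, and construct examples showing that it is tight for the proximal method. Their results concern minimization without an embedding. From them and from Nesterov [5] we take the use of exponential concavity of the barrier. As in [4], our Lyapunov function omits the infinite value of the kernel at a solution.

The closest results on the limits of Bregman methods describe central limits. For linear programs, the Bregman proximal point iterates lie on a central path [6], and the averaged multipliers converge to a center of the dual optimal set [7]. The latter fact suggested the comparison point in the proof of Theorem 3. Ding and Yang [8] show that a shifted log-determinant PDHG method for SDPs has a maximally complementary limit if the shift is small. Other first-order methods on homogeneous embeddings are developed in [9, 10]. We know of no earlier result on the decay of $\tau$, or on least-trace selection, for barrier Bregman methods on the embedding.

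**Paper outline.** Section 2 describes the embedding and the algorithms. Section 3 gives the matching bounds for general cones, Section 4 treats LPs and SDPs, and Section 5 concludes. Appendix A derives estimates common to all proofs, and Appendix B proves the theorems.

## 2 Self-dual embedding and algorithms

### 2.1 The embedding

Fix a reference point $\hat x\in\operatorname{int}K$, $\hat z$, $\hat w\in\operatorname{int}K^*$. We group the variables as $\xi=(x,\tau)$ and $v=(\xi,z,\theta)$, and denote the blocks of other vectors by subscripts. Define

$$
\mathcal K=K\times\mathbb R_+,\qquad B=\begin{bmatrix}A&-b\end{bmatrix},\qquad S=\begin{bmatrix}0&c\\-c^T&0\end{bmatrix},
$$

and $\hat\xi=(\hat x,1)$, $\hat s=(\hat w,1)$, $\hat\theta=\hat s^T\hat\xi$, $\hat v=(\hat\xi,\hat z,\hat\theta)$. Let

$$
F(v)=Mv+\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
M=\begin{bmatrix}S&-B^T&\beta_\xi\\B&0&\beta_z\\-\beta_\xi^T&-\beta_z^T&0\end{bmatrix},\tag{2}
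$$

where $\beta_\xi=(\hat s-S\hat\xi+B^T\hat z)/\hat\theta$ and $\beta_z=-B\hat\xi/\hat\theta$. The embedding in [1, section 6.1] minimizes $\theta$ subject to $\xi\in\mathcal K$ and $F(v)\in\mathcal K^*\times\{0\}\times\{0\}$. By skew-symmetry and direct substitution,

$$
u^TF(v)+v^TF(u)=u_\theta+v_\theta,\qquad F(\hat v)=(\hat s,0,0).\tag{3}
$$

Suppose $K$ is proper, $A$ has full row rank, and (1) is *solvable*: there are feasible $x^\star,z^\star$ whose slack $w^\star=c-A^Tz^\star$ is orthogonal to $x^\star$. Write $s(u)=Su_\xi-B^Tu_z$. By (3), the optimal set of the embedding is

$$
V^\star=\{u\mid u_\theta=0,\ u_\xi\in\mathcal K,\ Bu_\xi=0,\ s(u)\in\mathcal K^*,\ \hat s^Tu_\xi+\hat\xi^Ts(u)=\hat\theta\}.\tag{4}
$$

It is convex and compact, and contains a positive multiple $u^\star$ of $((x^\star,1),z^\star,0)$. Let $R_0=\max_{u\in V^\star}\|u_z\|$. All norms are Euclidean.

### 2.2 Exact-penalty formulation

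Following [1, appendices A.3 and B.2], we choose $\mu>\hat\theta$ and $R>R_0$, and define

$$
Q=\{v\mid \hat s^T\xi\le\mu,\ \|z\|\le R,\ |\theta|\le1\},\qquad C=\{v\in Q\mid\xi\in\mathcal K\}.\tag{5}
$$

The first inequality in $Q$ may be replaced by the pair $\hat w^Tx\le\mu$, $\tau\le\mu$ used in the experiments of [1]. Our proofs cover both versions. The exact-penalty objective on $C$ is

$$
q(v)=\theta-\min_{u\in C}u^TF(v).
$$

### 2.3 Bregman PDHG and extragradient methods

We use the kernel

$$
\Phi(v)=\phi(\xi)+\tfrac12\|z\|^2+\tfrac12\theta^2,\qquad\phi(\xi)=\phi_K(x)-\log\tau,\tag{6}
$$

where $\phi_K$ is a barrier for $K$. The experiments in [1] specify only $\phi_K$. The term $-\log\tau$ makes $\phi$ logarithmically homogeneous, as the theory in [1] requires for cone variables.

Let $d$ be the Bregman distance of $\Phi$, and let $P(v,a)=\operatorname{argmin}_{u\in C}(a^Tu+d(u,v))$. Starting points are arbitrary points of $C$ with $\xi\in\operatorname{int}\mathcal K$.

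PDHG [1, algorithm 1] starts at $v_{-1},v'_{-1}$ and computes

$$
v_i=P\big(v_{i-1},t_iF(v'_{i-1})\big),\qquad v'_i=P\big(v'_{i-1},t_iF(2v_i-v_{i-1})\big).
$$

Its accepted stepsizes satisfy

$$
-t_i(v_i'-v'_{i-1})^TM(v_i-v_{i-1})\le d(v_i,v_{i-1})+d(v'_i,v'_{i-1}).\tag{7}
$$

EG [1, algorithm 2] starts at $p_0$ and computes

$$
v_i=P\big(p_i,t_iF(p_i)\big),\qquad p_{i+1}=P\big(p_i,t_iF(v_i)\big).
$$

With $v_i=(\xi_i,z_i,\theta_i)$, its accepted stepsizes satisfy

$$
t_i\theta_i\le t_iF(v_i)^Tp_{i+1}+d(p_{i+1},p_i).\tag{8}
$$

For EG we put $v_i'=v_i$. Our assumptions are as follows.

- **A1.** $K$ is a proper cone, $A$ has full row rank, and (1) is solvable.
- **A2.** $\mu>\hat\theta$ and $R>R_0$.
- **A3.** $\phi_K$ is a logarithmically homogeneous self-concordant barrier for $K$. The parameter of $\phi$ is denoted by $\nu$.
- **A4.** $0<t_{\min}\le t_i\le\bar t$. For PDHG, also $\sum_i|t_i-t_{i-1}|<\infty$.

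Assumption A3 includes the sparse semidefinite kernel of [1], but not the Itakura–Saito kernel. It makes $\Phi$ strongly convex on $C$, because the Dikin ellipsoids centered at points of the truncated cone are uniformly bounded. By [1, section 5.2], the line searches therefore guarantee A4, provided the PDHG stepsize increases are summable. This includes the schedule used in the experiments of [1].

The averaged iterates and the *recovered points* are

$$
T_k=\sum_{i=0}^kt_i,\qquad v_k^{\rm avg}=\frac1{T_k}\sum_{i=0}^kt_iv_i,\qquad \bar x_k=\frac{x_k^{\rm avg}}{\tau_k^{\rm avg}},\qquad\bar z_k=\frac{z_k^{\rm avg}}{\tau_k^{\rm avg}}.
$$

We measure their accuracy by

$$
r_k=\max\big\{\|A\bar x_k-b\|,\ \operatorname{dist}(c-A^T\bar z_k,K^*),\ |c^T\bar x_k-b^T\bar z_k|\big\}.
$$

Every result holds for both methods, and also for the second PDHG sequence $v_i'$. We write $a_k\gtrsim b_k$ if $a_k\ge\epsilon b_k$ for some $\epsilon>0$ and all large $k$, and $a_k\asymp b_k$ if also $b_k\gtrsim a_k$. Constants may depend on the problem and the run, but not on iteration indices.

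## 3 Convergence of the recovered points

### 3.1 Upper bound

**Theorem 1.** *Under A1–A4,*

$$
q(v_k^{\rm avg})=O\Big(\frac{\log k}k\Big),\qquad\tau_k^{\rm avg}\gtrsim\frac1{\log k},\qquad r_k=O\Big(\frac{\log k}{k\,\tau_k^{\rm avg}}\Big)=O\Big(\frac{(\log k)^2}k\Big).
$$

The proof is in Appendix B.1. The first estimate is the rate of [1, theorem 5], extended to allow the free variables $z$ and $\theta$. The second leaves open whether $\tau_k^{\rm avg}$ can tend to zero.

### 3.2 Lower bound

The next theorem is the main result. It shows that all three estimates are exact on a whole class of problems.

**Theorem 2.** *Assume A1–A4 and $R\ge2\nu R_0$. Suppose $c=0$ and no $x\in\operatorname{int}K$ satisfies $Ax=b$. Then*

$$
q(v_k^{\rm avg})\asymp\frac{\log k}k,\qquad\|\xi_k^{\rm avg}\|\asymp\tau_k^{\rm avg}\asymp\frac1{\log k},\qquad\|A\bar x_k-b\|\asymp r_k\asymp\frac{(\log k)^2}k.
$$

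The proof, in Appendix B.2, needs neither an error bound nor strict complementarity. The class includes, for example, the search for a Gram matrix of a sum of squares that has a real zero. For the LPs and SDPs of Section 4.1, the condition $R\ge2\nu R_0$ can be dropped.

Every limit point of $v_k^{\rm avg}$ in Theorem 2 is a solution of the embedding with $x=0$ and $\tau=0$. It contains no solution of (1), although one exists. The recovered point is a ratio of two vanishing quantities, and this costs the second logarithm.

Discarding a fixed fraction of the early iterates does not restore the rate $O(1/k)$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $(\tilde x_k,\tilde\tau_k)$ be convex combinations of $\xi_0,\dots,\xi_k$ whose largest weight is $O(1/k)$. Then $\|A\tilde x_k/\tilde\tau_k-b\|\gtrsim(\log k)/k$.*

## 4 Linear and semidefinite programs

### 4.1 Selection of a least-trace solution

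The same effect occurs for problems that are strictly primal and dual feasible. We add the following assumption.

- **B1.** $K$ is the cone of positive semidefinite matrices with a given block-diagonal structure, inner products are trace inner products, and $\phi_K=-\log\det$. The solution in A1 satisfies $x^\star+w^\star\succ0$, and $\rho=\operatorname{rank}w^\star$ is positive.

Linear programs have blocks of order one, and every solvable linear program has a strictly complementary solution. Let $X^\star$ be the primal optimal set of (1), and define

$$
X^{\min}=\operatorname*{argmin}_{x\in X^\star}\ \hat w^Tx.
$$

This set is nonempty and compact because $\hat w\succ0$.

**Theorem 3.** *Assume A1–A4 and B1.*

*(a) The exact-penalty objective satisfies $T_k\,q(v_k^{\rm avg})=\rho\log k+O(\log\log k)$.*

*(b) If some primal feasible point is not optimal, then $r_k=O((\log k)(\log\log k)/k)$,*

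$$
\hat w^T\bar x_k\le\min_{x\in X^\star}\hat w^Tx+O\Big(\frac{(\log\log k)^2}{\log k}\Big),
$$

*and $\operatorname{dist}(\bar x_k,X^{\min})\to0$.*

*(c) If $X^{\min}\ne X^\star$, then every element of $X^{\min}$ has smaller rank than $x^\star$, and $\operatorname{dist}(\bar x_k,X^{\min})\gtrsim1/\log k$.*

The proof is in Appendix B.3. Part (a) shows that the true coefficient of $\log k$ is the rank of the optimal slack, in place of the barrier parameter in [1, theorem 5].

The initialization in [1, section 6.1] adds a positive multiple of a fixed interior direction to a least-squares dual slack, unless that slack is already interior. If the shift is applied with the identity as direction, $X^{\min}$ is the set of optimal solutions of minimum trace.

As an example, consider minimizing $x_3$ subject to $x_1+2x_2+x_3=1$ and $x\ge0$, with $\hat w=(1,1,1)$. This LP and its dual are strictly feasible, and $X^\star$ is the segment from $(1,0,0)$ to $(0,\frac12,0)$. The central path converges to a relative interior point of the segment. By Theorem 3, $\bar x_k$ converges to the vertex $(0,\frac12,0)$, and reaching distance $\epsilon$ from it takes a number of iterations at least exponential in $1/\epsilon$.

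### 4.2 The kernel for the homogenizing variable

Theorem 1 depends on the term $-\log\tau$ in (6). Without it, the embedding can be solved at the same rate while recovery fails. Consider the feasibility problem

$$
x_1-x_2=1,\qquad x_3+x_4+x_5=0,\qquad x\in\mathbb R^5_+,\tag{9}
$$

with $c=0$, $\hat x=\mathbf 1$, $\hat z=0$, $\hat w=\frac15\mathbf 1$, and $\phi_K(x)=-\sum_j\log x_j$.

**Theorem 4.** *For problem (9), replace $-\log\tau$ in (6) by $\tau\log\tau$, and assume A2 and A4. Then $q(v_k^{\rm avg})\asymp(\log k)/k$, but $\|A\bar x_k-b\|\gtrsim\log k$.*

The proof is in Appendix B.4.

## 5 Conclusion

Barrier Bregman methods solve the self-dual embedding, but their averaged iterates need not approach a maximally complementary solution. Under A1–A4, the worst-case rate for the original problem is exactly $(\log k)^2/k$. For LPs and strictly complementary SDPs with a nonoptimal feasible point, the reference slack $\hat w$ acts as a secondary objective.

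We have not determined whether the condition $R\ge2\nu R_0$ is needed for general cones, or whether least-trace selection persists without strict complementarity. The Euclidean kernel for $\tau$ and convergence of the unaveraged iterates are also outside our analysis.

## A Basic estimates

We use standard properties of logarithmically homogeneous self-concordant barriers [11, chapter 2]. Let $\xi\in\operatorname{int}\mathcal K$, $y=-\nabla\phi(\xi)$, and $\|h\|_\xi^2=h^T\nabla^2\phi(\xi)h$. Then:

- $y\in\operatorname{int}\mathcal K^*$ and $y^T\xi=\nu$;
- $\|\eta\|_\xi\le y^T\eta$ for $\eta\in\mathcal K$;
- $\xi+h\in\mathcal K$ if $\|h\|_\xi\le1$.

Hence $\xi-\eta/(y^T\eta)\in\mathcal K$ for nonzero $\eta\in\mathcal K$, which gives

$$
(s^T\xi)(y^T\eta)\ge s^T\eta\qquad\text{for }\eta\in\mathcal K,\ s\in\mathcal K^*.\tag{10}
$$

For $\eta\in\operatorname{int}\mathcal K$, convexity gives $\phi(\nu\eta/(y^T\eta))\ge\phi(\xi)$. By homogeneity,

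$$
\phi(\xi)-\phi(\eta)\le\nu\log(y^T\eta/\nu).\tag{11}
$$

Let $\delta_Q^*$ be the support function of $Q$. Each $u\in V^\star\cup\{0\}$ lies in the interior of the product set $Q$. So there is an $\epsilon_u>0$ such that

$$
\delta_Q^*(\lambda)-\lambda^Tu\ge\max\{\epsilon_u\|\lambda\|,\ (R-R_0)\|\lambda_z\|\}\qquad\text{for all }\lambda.\tag{12}
$$

Every outward normal $\lambda$ of $Q$ has $\lambda_\xi\in\mathcal K^*$. Also, A4 implies $T_k\asymp k$ and $\sum_{i\le k}t_i/T_i=\log k+O(1)$.

Write $y_k=-\nabla\phi(\xi_k)$, $y_k'=-\nabla\phi(\xi_k')$, and $H_k=\phi(\xi_k)+\phi(\xi'_k)$. The first lemma adapts the usual one-step analysis [1, 12, 13].

**Lemma 1.** *There are bounded sequences $\lambda_i,\lambda_i'$ of outward normals of $Q$ (possibly zero) such that*

$$
\sum_{i=0}^k\big(t_iF(v_i')+\lambda_i\big)=(y_k,0,0)+O(1),\tag{13}
$$

*and the same holds with primed and unprimed quantities exchanged. Moreover, for $0\le j\le k$,*

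$$
\sum_{i=j+1}^k\big(t_i(\theta_i+\theta_i')+\delta_Q^*(\lambda_i)+\delta_Q^*(\lambda_i')\big)\le H_k-H_j+O(1).\tag{14}
$$

*Proof.* The optimality condition for $v^+=P(v,a)$ is

$$
\nabla\Phi(v)-\nabla\Phi(v^+)=a+\lambda,\tag{15}
$$

where $\lambda$ is normal to $Q$ at $v^+$. In both algorithms $a$ is bounded. The inner product with $v^+$ gives $\delta_Q^*(\lambda)=\nu-y^T\xi^++O(1)\le O(1)$. Hence $\lambda$ is bounded, by (12) with $u=0$. The same inner product can be written as

$$
a^Tv^++\delta_Q^*(\lambda)+d(v^+,v)=G(v^+)-G(v),\tag{16}
$$

where $G(v)=\Phi(v)-\nabla\Phi(v)^Tv=\phi(\xi)+O(1)$.

For EG, let $\lambda_i=\lambda_i'$ be the normal in the computation of $p_{i+1}$. By (15), $\nabla\Phi(v_k)$ and $\nabla\Phi(p_{k+1})$ both differ from $\nabla\Phi(p_k)$ by $O(1)$. Summing (15) therefore gives (13). Applying (11) in both directions to the $\xi$-blocks of $v_k$ and $p_{k+1}$ shows that $G(p_{k+1})=\phi(\xi_k)+O(1)$. By (8) and (16),

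$$
t_i\theta_i+\delta_Q^*(\lambda_i)\le G(p_{i+1})-G(p_i).
$$

Summing and doubling gives (14).

For PDHG, put $\Delta_i=v_i-v_{i-1}$ and $\Delta_i'=v'_i-v'_{i-1}$. The vectors $a$ in the two projections are $t_iF(v_i')-t_iM\Delta_i'$ and $t_iF(v_i)+t_iM\Delta_i$. Let $\lambda_i,\lambda_i'$ be the corresponding normals. By A4 and summation by parts, $\sum_{i=j}^kt_i(f_i-f_{i-1})=O(1)$ for any bounded sequence $f_i$. Summing (15) thus gives (13) and its counterpart.

Let $\chi_i=v_i'^TMv_i$. Then

$$
v_i'^TM\Delta_i-v_i^TM\Delta_i'=\chi_i-\chi_{i-1}+\Delta_i'^TM\Delta_i.
$$

Adding (16) for the two projections, and using (3) and (7), we obtain

$$
t_i(\theta_i+\theta_i')+\delta_Q^*(\lambda_i)+\delta_Q^*(\lambda_i')+t_i(\chi_i-\chi_{i-1})\le G(v_i)+G(v_i')-G(v_{i-1})-G(v'_{i-1}).
$$

Since $\chi_i$ is bounded, summation gives (14). ∎

The rest of the analysis uses the algorithms only through Lemma 1. Every estimate therefore remains true when primed and unprimed quantities are exchanged. For $u\in V^\star$ define

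$$
\Theta_k=\sum_{i=0}^kt_i\theta_i,\qquad\Omega_k(u)=\sum_{i=0}^kt_is(u)^T\xi_i,\qquad\Lambda_k=\sum_{i=0}^k(\|\lambda_i\|+\|\lambda_i'\|),
$$

and

$$
E_k(u)=(y_k+y_k')^Tu_\xi+\Omega_k(u)+\Omega_k'(u)+\sum_{i=0}^k\big(\delta_Q^*(\lambda_i)+\delta_Q^*(\lambda_i')-(\lambda_i+\lambda_i')^Tu\big).
$$

All terms of $E_k(u)$ are nonnegative, and the last sum is at least $\epsilon_u\Lambda_k$.

**Lemma 2.** *For each $u\in V^\star$ and $0\le j\le k$,*

$$
\Theta_k'=y_k^Tu_\xi+\Omega_k'(u)-\sum_{i=0}^k\lambda_i^Tu+O(1),\tag{17}
$$

$$
E_k(u)-E_j(u)\le H_k-H_j+O(1).\tag{18}
$$

*Moreover, $E_k(u)\le2\nu\log k+O(1)$, and $y_k^Tu_\xi$, $\Omega_k(u)$, $\Lambda_k$, and $|\Theta_k|$ are $O(\log k)$.*

*Proof.* By (3), $u^TF(v_i')=\theta_i'-s(u)^T\xi_i'$. The inner product of (13) with $u$ gives (17). Substituting (17) and its counterpart in (14) gives (18).

By (13), $\|y_k\|=O(k)$. Hence $H_k\le2\nu\log k+O(1)$, by (11) with $\eta=\hat\xi$. Taking $j=0$ in (18) bounds $E_k(u)$ and each of its terms. The bound on $\Theta_k$ follows from (17). ∎

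We record three further consequences of (13). First, since $\min_{u\in C}y_k'^Tu_\xi=0$,

$$
T_kF(v_k^{\rm avg})=(y_k',0,0)+O(1+\Lambda_k),\qquad T_k\,q(v_k^{\rm avg})=\Theta_k+O(1+\Lambda_k).\tag{19}
$$

Second, define $(\alpha_k,\zeta_k,0)=\sum_{i\le k}t_i(v_i'-(\theta_i'/\hat\theta)\hat v)$. The sequences $\alpha_k$ and $\zeta_k$ have bounded increments. By (2), the $\xi$-block of (13) reads

$$
y_k=g_k+S\alpha_k-B^T\zeta_k,\qquad g_k=\frac{\Theta_k'}{\hat\theta}\,\hat s+\sum_{i=0}^k\lambda_{i,\xi}+O(1),\tag{20}
$$

where the first equation defines $g_k$. Third, (20) and the $z$-block of the counterpart of (13) give

$$
\|g_k-g_j\|+\Big\|\sum_{i=j}^kt_iB\xi_i\Big\|=O\big(1+|\Theta_k-\Theta_j|+|\Theta_k'-\Theta_j'|+\Lambda_k-\Lambda_j\big).\tag{21}
$$

The terms $S\alpha_k$ and $B^T\zeta_k$ in (20) can be of order $k$. The next lemma removes them by averaging, leaving the term $g_k$ of order $\log k$.

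**Lemma 3.** *Let $h_i$ be a bounded sequence. Suppose $g_k-g_j$, $\sum_{i=j}^kt_iSh_i$, and $\sum_{i=j}^kt_iBh_i$ are $O(D_{jk})$ for $0\le j\le k$. Then*

$$
g_k^T\sum_{i=0}^kt_ih_i=\sum_{i=0}^kt_iy_i^Th_i+O\Big(\sum_{j=0}^kD_{jk}\Big).
$$

*Proof.* Substitute (20) for $y_i$. Replacing $g_i$ by $g_k$ changes the sum by $O(\sum_iD_{ik})$. With $\zeta_{-1}=0$,

$$
\sum_{i=0}^kt_i\zeta_i^TBh_i=\sum_{j=0}^k(\zeta_j-\zeta_{j-1})^T\sum_{i=j}^kt_iBh_i=O\Big(\sum_{j=0}^kD_{jk}\Big).
$$

The terms with $\alpha_i$ are bounded in the same way. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

The bound on $q$ follows from (19) and Lemma 2.

The last component of $y_i$ is $1/\tau_i$, and $u^\star_\tau>0$. Hence $u_\tau^\star/\tau_i\le y_i^Tu_\xi^\star=O(\log k)$ for all $i\le k$. This gives $\tau_k^{\rm avg}\gtrsim1/\log k$.

By (19) and $\theta_k^{\rm avg}=O((\log k)/k)$,

$$
B\xi_k^{\rm avg}=O\Big(\frac{\log k}k\Big),\qquad S\xi_k^{\rm avg}-B^Tz_k^{\rm avg}=\frac{y_k'}{T_k}+O\Big(\frac{\log k}k\Big).
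$$

Here $B\xi=Ax-\tau b$ and $S\xi-B^Tz=(\tau c-A^Tz,\ b^Tz-c^Tx)$. The first block of $y_k'$ is in $K^*$, and its last component is $1/\tau_k'=O(\log k)$. Dividing by $\tau_k^{\rm avg}$ gives the bound on $r_k$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Here $S=0$. The nullspace of $B$ does not meet $\operatorname{int}\mathcal K$. By separation there is a nonzero $s^\circ=-B^Tz^\circ\in\mathcal K^*$, which we scale so that $\hat\xi^Ts^\circ=\hat\theta$. By (4), $u^\circ=(0,z^\circ,0)\in V^\star$.

In this proof $\Omega_k$ and $E_k$ are evaluated at $u^\circ$. Since $u_\xi^\circ=0$, the sequence $E_k$ is nondecreasing.

**Growth of $\Omega_k$ and $\Theta_k$.** By (3), $\hat v^TF(v_i')=\hat\theta+\theta_i'-\hat s^T\xi_i'$. The inner product of (13) with $\hat v$ and Lemma 2 give $y_k^T\hat\xi\le\hat\theta T_k+O(\log k)$. Then (10) implies

$$
s^{\circ T}\xi_k\ge\frac{\hat\theta}{y_k^T\hat\xi}\ge\frac1{T_k}-O\Big(\frac{\log k}{k^2}\Big),\qquad\Omega_k\ge\log k-O(1).\tag{22}
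$$

The same bound holds for $\Omega_k'$. Since $E_k\le2\nu\log k+O(1)$, inequality (12) yields

$$
(R-R_0)\sum_{i=0}^k\|\lambda_{i,z}\|\le(2\nu-2)\log k+O(1).
$$

We have $\|z^\circ\|\le R_0$ and $R-R_0\ge(2\nu-1)R_0$. So (17) gives

$$
\Theta_k'\ge\Big(1-\frac{2\nu-2}{2\nu-1}\Big)\log k-O(1),\qquad\text{and hence}\qquad\Theta_k'\gtrsim\log k.\tag{23}
$$

**Increments of $E_k$.** Put $D_{jk}=1+E_k-E_j$. We show that $D_{j,2j}$ is bounded. By (12) and (17), the right-hand side of (21) is $O(D_{jk})$, so

$$
g_k-g_j=O(D_{jk}),\qquad\sum_{i=j}^kt_iB\xi_i=O(D_{jk}).\tag{24}
$$

Fix $j\ge1$. By (20),

$$
\sum_{i=j}^{2j}t_i(y_{4j}-y_i)^T\xi_i=\sum_{i=j}^{2j}t_i(g_{4j}-g_i)^T\xi_i-\sum_{m=j+1}^{4j}(\zeta_m-\zeta_{m-1})^T\sum_{i=j}^{\min\{2j,\,m-1\}}t_iB\xi_i.
$$

By (24), both terms on the right are $O(jD_{j,4j})$. Since $y_i^T\xi_i=\nu$, adding the primed version gives

$$
\sum_{i=j}^{2j}t_i\big(y_{4j}^T\xi_i+y_{4j}'^T\xi_i'\big)=O(jD_{j,4j}).
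$$

The inner products are positive. So for some $i\in[j,2j]$ both are $O(D_{j,4j})$. For this $i$, inequality (11) gives $H_{4j}-H_i\le2\nu\log D_{j,4j}+O(1)$. By monotonicity of $E_k$ and (18),

$$
D_{2j,4j}\le D_{i,4j}\le2\nu\log D_{j,4j}+O(1)\le\tfrac14(D_{j,2j}+D_{2j,4j})+O(1).
$$

The last step uses $D_{j,4j}\le D_{j,2j}+D_{2j,4j}$ and $2\nu\log D\le D/4+O(1)$.

Thus $D_{2j,4j}\le\frac13D_{j,2j}+O(1)$, and $D_{j,2j}$ is bounded as $j$ runs over the powers of two. Covering $[j,k]$ by dyadic intervals gives $D_{jk}=O(1+\log\frac{k+1}{j+1})$. Therefore

$$
\sum_{j=0}^kD_{jk}=O(k).\tag{25}
$$

**Decay of $\xi_k^{\rm avg}$.** Apply Lemma 3 with $h_i=\xi_i$. By (24), (25), and $y_i^T\xi_i=\nu$, we get $g_k^T\xi_k^{\rm avg}=O(1)$. Since $\lambda_{i,\xi}\in\mathcal K^*$, formula (20) implies $\Theta_k'\,\hat s^T\xi_k^{\rm avg}\le O(1)$. By (23) and $\hat s\in\operatorname{int}\mathcal K^*$,

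$$
\tau_k^{\rm avg}\le\|\xi_k^{\rm avg}\|=O(1/\log k).
$$

**The lower bounds.** By (3), $q(v)\ge\theta-u^{\circ T}F(v)=s^{\circ T}\xi$. So (22) gives $q(v_k^{\rm avg})\ge\Omega_k/T_k\gtrsim(\log k)/k$.

For any $\xi=(x,\tau)$ with $\tau>0$,

$$
R_0\,\|Ax/\tau-b\|\ge-z^{\circ T}B\xi/\tau=s^{\circ T}\xi/\tau.\tag{26}
$$

At $\xi_k^{\rm avg}$ the right-hand side is $\Omega_k/(T_k\tau_k^{\rm avg})\gtrsim(\log k)^2/k$. The opposite inequalities are in Theorem 1. This proves Theorem 2.

For Corollary 1, the first inequality in (22) and $\|y_i\|=O(k)$ give $s^{\circ T}\xi_i\gtrsim1/k$, uniformly for $i\le k$. The condition on the weights gives $\tilde\tau_k=O(\tau_k^{\rm avg})=O(1/\log k)$. The claim follows from (26). ∎

### B.3 Proof of Theorem 3

Identify $\xi$ with the matrix $\operatorname{diag}(x,\tau)$, so that $y_k=\xi_k^{-1}$. Let $\mathcal P$ and $\mathcal N$ be the ranges of $u_\xi^\star$ and $s(u^\star)$. By B1 they are orthogonal complements, and $\dim\mathcal N=\rho$. Subscripts $\mathcal P$ and $\mathcal N$ denote the diagonal blocks of a matrix in this decomposition. Put $\ell_k=\log\log(k+16)$.

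**Part (a).** For $u\in V^\star$, identity (3) gives $s(u)^Tu_\xi^\star+s(u^\star)^Tu_\xi=0$. Both terms are nonnegative, so the range of $s(u)$ lies in $\mathcal N$.

Let $u^{\rm c}$ maximize $\det s(u)_{\mathcal N}$ over $V^\star$, and put $\Sigma=s(u^{\rm c})_{\mathcal N}$. Then $\Sigma\succ0$, and the first-order optimality condition is

$$
\operatorname{tr}(\Sigma^{-1}s(u)_{\mathcal N})\le\rho\qquad\text{for all }u\in V^\star.\tag{27}
$$

The function $f(v)=|\theta|+\operatorname{dist}(F(v),\mathcal K^*\times\{0\}\times\{0\})$ is continuous and semialgebraic on the compact semialgebraic set $C$, with zero set $V^\star$. The Łojasiewicz inequality [14, corollary 2.6.7] gives $\operatorname{dist}(v,V^\star)^N=O(f(v))$ on $C$ for some positive integer $N$.

By (19) and Lemma 2, $f=O((\log k)/k)$ at the averages of both sequences. Hence, again by (19), $y_k/T_k$ is within $O(k^{-\gamma})$ of $s(V^\star)$ for some $\gamma\in(0,1)$. By (27),

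$$
\operatorname{tr}\big(\Sigma^{-1}(y_k)_{\mathcal N}\big)\le T_k\big(\rho+O(k^{-\gamma})\big).
$$

The Schur complement formula gives $(\xi_k)_{\mathcal N}\succeq((y_k)_{\mathcal N})^{-1}$. With the Cauchy–Schwarz inequality this yields

$$
s(u^{\rm c})^T\xi_k\ge\operatorname{tr}\big(\Sigma((y_k)_{\mathcal N})^{-1}\big)\ge\frac{\rho^2}{\operatorname{tr}(\Sigma^{-1}(y_k)_{\mathcal N})}\ge\frac\rho{T_k}-O(k^{-1-\gamma}).
$$

So $\Omega_k(u^{\rm c})$ and $\Omega'_k(u^{\rm c})$ are at least $\rho\log k-O(1)$.

On the other hand, $\|y_k\|=O(k)$. Also $\operatorname{tr}(y_k)_{\mathcal P}=O(\log k)$, because $y_k^Tu_\xi^\star=O(\log k)$. Fischer's determinant inequality gives

$$
\phi(\xi_k)=\log\det y_k\le\log\det(y_k)_{\mathcal N}+\log\det(y_k)_{\mathcal P}\le\rho\log k+O(\ell_k).
$$

By (18), $E_k(u^{\rm c})\le2\rho\log k+O(\ell_k)$. The two $\Omega$ terms account for all but $O(\ell_k)$ of this bound. Together with (17), we obtain

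$$
\begin{gathered}
y_k^Tu_\xi^{\rm c}=O(\ell_k),\qquad\Lambda_k=O(\ell_k),\\
\Omega_k(u^{\rm c})=\rho\log(k+1)+O(\ell_k),\qquad\Theta_k=\rho\log(k+1)+O(\ell_k).
\end{gathered}\tag{28}
$$

Part (a) follows from (19).

The condition $R\ge2\nu R_0$ was used in Appendix B.2 only to prove $\Theta_k'\gtrsim\log k$. By (28), it is unnecessary under B1.

**Part (b).** Write $u^{\rm c}=((x^{\rm c},\tau^{\rm c}),z^{\rm c},0)$. Then $s(u^{\rm c})=(w^{\rm c},0)$, where $w^{\rm c}=\tau^{\rm c}c-A^Tz^{\rm c}$ has the same range as $w^\star$. Fix $\tilde x\in X^{\min}$. Since $w^{{\rm c}T}\tilde x=0$, every $\xi=(x,\tau)$ satisfies

$$
\tau^{\rm c}\,c^T(x-\tau\tilde x)=w^{{\rm c}T}x+z^{{\rm c}T}B\xi.\tag{29}
$$

A feasible, nonoptimal $x$ has $w^{\star T}x>0$, and hence $w^{{\rm c}T}x>0$. Taking $\xi=(x,1)$ in (29) shows that $\tau^{\rm c}>0$. The first estimate in (28) then gives $\tau_k^{\rm avg}\gtrsim1/\ell_k$. The bound on $r_k$ follows from Theorem 1.

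Now let $h_i=\xi_i-\tau_i(\tilde x,1)$. Then

$$
y_i^Th_i\le\nu,\qquad Bh_i=B\xi_i,\qquad Sh_i=\big(0,-c^T(x_i-\tau_i\tilde x)\big).
$$

By (21), (28), and (29), the hypotheses of Lemma 3 hold with $D_{jk}=\ell_k+\log\frac{k+1}{j+1}$. Since $\sum_jD_{jk}=O(k\ell_k)$, the lemma gives $g_k^T\sum_it_ih_i\le O(k\ell_k)$.

By (20) and (28), $g_k=(\rho\log k/\hat\theta)\hat s+O(\ell_k)$. Therefore

$$
\hat w^T(x_k^{\rm avg}-\tau_k^{\rm avg}\tilde x)\le O(\ell_k/\log k).
$$

Dividing by $\tau_k^{\rm avg}$ gives the bound on $\hat w^T\bar x_k$.

In particular, the sequence $\bar x_k\in K$ is bounded. Its limit points are feasible by Theorem 1. They are optimal because $w^{{\rm c}T}\bar x_k=\Omega_k(u^{\rm c})/(T_k\tau_k^{\rm avg})\to0$. By the bound on $\hat w^T\bar x_k$, they belong to $X^{\min}$.

**Part (c).** Let $\tilde x$ be in the relative interior of $X^{\min}$. Its range contains the range of every element of $X^{\min}$, and is contained in the range of $x^\star$.

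Suppose these two ranges were equal. For any $x\in X^\star$, the point $\tilde x+\epsilon(\tilde x-x)$ would lie in $X^\star$ for small $\epsilon>0$. Minimality of $\tilde x$ would give $\hat w^Tx\le\hat w^T\tilde x$, so $X^{\min}=X^\star$. This contradiction proves the claim about ranks.

Let $\Pi$ be the orthogonal projector on the nullspace of $\tilde x$. Then $\Pi\in K^*$, $\operatorname{tr}(\Pi x)=0$ on $X^{\min}$, and $\operatorname{tr}(\Pi x^\star)>0$. Apply (10) with $s=(\Pi,0)$ and $\eta=u_\xi^\star$. By Lemma 2, $\operatorname{tr}(\Pi x_i)\gtrsim1/\log k$, uniformly for $i\le k$. Since $\tau_k^{\rm avg}\le\mu$, we get $\operatorname{tr}(\Pi\bar x_k)\gtrsim1/\log k$, which implies the bound on the distance. ∎

### B.4 Proof of Theorem 4

Linear terms do not change a Bregman distance, so we may take $\tau\log(\tau/\mu)-\tau$ as the kernel for $\tau$. The last component of $y=-\nabla\phi(\xi)$ is then $\log(\mu/\tau)$. On $C$ we still have $y\in\mathcal K^*$, and now

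$$
y^T\xi=O(1),\qquad G(v)=\phi_K(x)+O(1).
$$

The proofs of Lemmas 1 and 2 use only these properties and (11), which we apply to $\phi_K$. Both lemmas and (19)–(20) therefore hold with $H_k=\phi_K(x_k)+\phi_K(x_k')$.

Problem (9) satisfies A1 and B1 with $x^\star=(2,1,0,0,0)$, $w^\star=(0,0,1,1,1)$, and $\rho=3$. Every optimal slack $s(u)$ is a multiple of $(w^\star,0)$. Neither these slacks nor $H_k$ involve $\tau$. So the proof of Theorem 3(a) applies with $x_k$ and $x_k^{-1}$ in place of $\xi_k$ and $y_k$ in the matrix inequalities. It gives (28) and $q(v_k^{\rm avg})\asymp(\log k)/k$.

The vector $h=((0,-1,0,0,0),1)$ satisfies $Bh=0$ and $\hat s^Th=4/5$. Since $S=0$ and $\hat\theta=2$, equations (20) and (28) give

$$
\log\frac\mu{\tau_k}\ge y_k^Th=g_k^Th=\frac65\log k+O(\ell_k).
$$

Hence $\sum_{i=0}^\infty t_i\tau_i<\infty$.

The second component of $A\bar x_k-b$ equals

$$
\frac{\sum_{i\le k}t_iw^{\star T}x_i}{\sum_{i\le k}t_i\tau_i}.
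$$

The denominator is bounded. The numerator is a fixed positive multiple of $\Omega_k(u^{\rm c})$, which is of order $\log k$ by (28). ∎
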